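# The Exact Price of Going beyond Meta-Analysis: Bits, Rounds and Efficiency in Federated ATE Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest variance with which the Average Treatment Effect (ATE) can be estimated from decentralized randomized trials under a communication budget. The model is Gaussian and linear, with study-effects, and the number $d$ of covariates is proportional to the study sizes. When many studies report once, using $R$ bits per covariate, the minimax variance is given by a log-determinant equation. When a fixed number of studies interact for $T$ rounds, using $o(d^2)$ bits, it is given by $2T$ steps of a scalar recursion. Both formulas are exact, hold over all protocols, and are attained by explicit estimators. In particular, meta-analysis cannot be improved with $o(d)$ bits, and a fixed set of studies needs $\Omega(d^2)$ bits to match pooled data in a fixed number of rounds.

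## 1 INTRODUCTION

Adjusting a randomized trial for baseline covariates sharpens the estimate of the ATE, but the adjustment has to be learned. Least squares on $d$ covariates costs about $d$ patients' worth of information. A pooled analysis of $K$ trials pays this cost once. A meta-analysis pays it $K$ times, which matters as soon as $d$ is comparable to the size of a trial.

Patient records often cannot be pooled, and federated causal inference tries to recover the loss by exchanging summaries. Khellaf, Bellet and Josse (2025) compared three approaches: meta-analysis, one-shot federation with $O(d)$ or $O(d^2)$ numbers per study, and multi-round gradient descent. Their results rank particular estimators. They leave open the underlying question: what is the best precision that *any* method can reach with a given amount of communication?

**Contributions.** We answer this question with exact constants for each of the two resources, bits and rounds.

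1. *Bits.* For many studies that report once, we find the whole curve from meta-analysis to full efficiency (Theorem 1). In the optimal protocol, a study adjusts locally for part of its covariate imbalance and leaves a codeword for the server to adjust.
2. *Rounds.* For a fixed set of studies, we find the optimal variance after each round (Theorem 2). The optimal protocol federates the outcome model and the balancing weights together, and so completes two iterations per round. No protocol with subquadratic messages does better.

Both results allow unequal sizes, unequal treatment probabilities and study-effects. Theorem 3 extends them to covariance shifts.

**Related work.** For fixed $d$, meta-analysis loses nothing in models such as ours (Lin and Zeng, 2010), and Xiong et al. (2023) give one-shot causal estimators that match pooled data. For proportional $d$, Dobriban and Sheng (2021) compute the loss incurred by averaging local regressions. These results concern given algorithms.

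Communication lower bounds in statistics mostly give rates for vector parameters (Duchi et al., 2014; Braverman et al., 2016). We follow Barnes et al. (2020) in using the van Trees inequality. Exact constants are known for correlations (Hadar et al., 2019) and for quantized matrix products (Ordentlich and Polyanskiy, 2024). Our one-shot problem differs in that each study has a private distortion measure, as in Martinian et al. (2008), and this measure is correlated with what the server knows. For worst-case optimization, Arjevani and Shamir (2015) prove a one-round $\Omega(d^2)$ bound. Their multi-round bounds restrict the form of the algorithm, and ours do not.

The forward iteration in our multi-round estimator is expectation propagation (Minka, 2001; Rangan et al., 2019). Related iterations are optimal among first-order methods (Celentano et al., 2020). The backward iteration draws on adjoint methods for functionals (Pierce and Giles, 2000) and on residual balancing (Athey et al., 2018). The lower bound uses the round-by-round induction of pointer chasing (Nisan and Wigderson, 1993) and the principle that inner products remain spread out on large rectangles (Chakrabarti and Regev, 2012).

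## 2 GENERAL FRAMEWORK

**Notations.** Study $k\in\{1,\dots,K\}$ has $n_k$ patients, of whom $n_k^{(w)}$ are randomized to arm $w\in\{0,1\}$. We condition on the assignments $W_{k,i}$. Outcomes follow the common-effect model

$$Y_{k,i}=h_k+\tau W_{k,i}+X_{k,i}^\top\beta+\varepsilon_{k,i},\qquad X_{k,i}\sim\mathcal N(\mu_k,\Sigma_k),\quad \varepsilon_{k,i}\sim\mathcal N(0,\sigma^2),$$

with independent draws. The ATE $\tau$ lies in a fixed compact interval of positive length, and $|\beta|\le r$. The study-effects $h_k$ and the means $\mu_k$ are unknown and unrestricted. The constant $\lambda=\sigma^2/r^2>0$ is known. The limit $\lambda\downarrow0$ corresponds to least squares.

**Condition 1 (Proportional Sizes).** As $d\to\infty$, $n_k/d\to\gamma_k\in(0,\infty)$ and $n_k^{(1)}/n_k\to p_k\in(0,1)$. We write $\gamma=\sum_k\gamma_k$ and $\rho_k=\gamma_k/\gamma$.

**Condition 2 (Covariances).** $\Sigma_k=O_k\Lambda_kO_k^\top$, where the $O_k$ are independent Haar rotations, private to each study. The diagonal matrices $\Lambda_k$ are known, have entries in a fixed compact subset of $(0,\infty)$, and have convergent spectral distributions.

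The homogeneous case is $\Sigma_k=I$, which covers any known common covariance after whitening.

**Local summaries.** Let $w_k=(n_k^{(0)}n_k^{(1)}/n_k)^{1/2}$. Let $x_k$ and $y_k$ be $w_k$ times the between-arm differences in mean covariates and mean outcome. With $\tilde X_k,\tilde Y_k$ centered within each arm, put $H_k=\tilde X_k^\top\tilde X_k/d$ and $\xi_k=\tilde X_k^\top\tilde Y_k/d$. Then

$$y_k=w_k\tau+x_k^\top\beta+\varepsilon_k,\qquad \xi_k=H_k\beta+\zeta_k. \tag{1}$$

Given $\Sigma_k$, the imbalance $x_k\sim\mathcal N(0,\Sigma_k)$ is independent of the Wishart matrix $dH_k$. Given the covariates, $\varepsilon_k\sim\mathcal N(0,\sigma^2)$ and $\zeta_k\sim\mathcal N(0,\sigma^2H_k/d)$ are independent.

Let $\nu_k$ be the limiting spectral law of $H_k$. For $t>0$ define

$$g_k(t)=\int\frac{\nu_k(d\theta)}{\theta+t},\qquad e_k(t)=\frac1{g_k(t)}-t,\qquad \eta_k(t)=1-\frac1{\gamma_k}\int\frac{\theta\,\nu_k(d\theta)}{\theta+t}.$$

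The *efficiency* $\eta_k(t)$ is the fraction of the study's sample left after paying the degrees of freedom of a ridge fit with penalty $t$. All our variances have the form

$$V(\eta_1,\dots,\eta_K)=\frac{\sigma^2}{\sum_k\rho_kp_k(1-p_k)\eta_k}.$$

**Protocols.** Fix a short budget $B_0$ and a long budget $B_1$ with
$$\log d\ll B_0\ll d,\qquad d\log d\ll B_1\ll d^2 .$$
Computation and shared randomness are unrestricted. We consider two settings.

- *One-shot protocols of rates $R_k\ge0$.* There are $L$ independent studies of each design $k$, where $L\to\infty$ at most polynomially in $d$. Each sends one message of at most $R_kd+B_0$ bits and receives nothing.
- *Protocols of depth $S$.* There are $K\ge2$ studies. If $S=2T$, they communicate for $T$ rounds. In each round every study sees all earlier rounds and sends at most $B_1$ bits. If $S=2T+1$, any number of further rounds may follow, with at most $B_0$ bits per study in total. Message lengths are determined by the earlier messages.

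Let $n$ be the total number of patients. The *minimax variance* of a class is the infimum over its protocols of $\sup n\,\mathbb E(\hat\tau-\tau)^2$, where the supremum is over the unknown parameters.

Meta-analysis has depth 1. The sample-size-weighted one-shot estimator of Khellaf et al. includes a feedback step and has depth 3. Their gradient estimator with $T$ training rounds has depth $2T+1$.

## 3 HOMOGENEOUS COVARIANCES

### 3.1 Definition of the Estimators

The definitions also apply under Condition 2.

#### 3.1.1 Meta-Analysis Estimator

Let $\hat\beta_k=(H_k+\lambda)^{-1}\xi_k$ be the local ridge fit.

**Definition 1 (Meta-Analysis).** With $\eta_k=\eta_k(\lambda)$,
$$\hat\tau_{\rm Meta}=\frac{\sum_kw_k\eta_k(y_k-x_k^\top\hat\beta_k)}{\sum_kw_k^2\eta_k}.$$

#### 3.1.2 One-Shot Codebook Estimator

Let $t_k(R)\ge\lambda$ be the solution of

$$\frac12\int\log_2\frac{\theta+t}{\theta+\lambda}\,\nu_k(d\theta)=R. \tag{2}$$

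**Step 1. Choice of a codeword:** Each study has its own public list of $\lfloor2^{R_kd}\rfloor$ independent standard Gaussian vectors. Among all their scalar multiples, it picks the $q_k$ that minimizes $(x_k-q)^\top(H_k+\lambda)^{-1}(x_k-q)$. If $R_k=0$, it takes $q_k=0$.

**Step 2. Partial adjustment:** The study sends the index and signed length of $q_k$, and the number $\tilde y_k=y_k-(x_k-q_k)^\top\hat\beta_k$.

**Step 3. Aggregation:** A vanishing fraction of the studies use their messages instead to give the server a consistent estimate $\bar\beta$, as described in Appendix A.2.

**Definition 2 (Codebook Estimator).** With $\eta_k=\eta_k(t_k(R_k))$ and sums over the remaining studies,
$$\hat\tau_{\rm CB}=\frac{\sum w_k\eta_k(\tilde y_k-q_k^\top\bar\beta)}{\sum w_k^2\eta_k}.$$

#### 3.1.3 Multi-Round Two-Sided Estimator

Define deterministic penalties by

$$t_k^{(1)}=\lambda,\qquad t_k^{(s+1)}=\lambda+\sum_{l\ne k}e_l(t_l^{(s)}). \tag{3}$$

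Put $G_k^{(s)}=(H_k+t_k^{(s)})^{-1}$, $M_k^{(s)}=G_k^{(s)}/g_k(t_k^{(s)})-I$ and $\omega_k=\eta_k(t_k^{(S)})w_k/\sqrt d$.

**Forward pass (outcome model):** Starting from $c_k^{(1)}=0$, let
$$m_k^{(s)}=\xi_k+M_k^{(s)}(\xi_k+c_k^{(s)}),\qquad c_k^{(s+1)}=\sum_{l\ne k}m_l^{(s)}.$$

**Definition 3 (Two-Sided Estimator).**
$$\hat\tau_S=\frac{\sum_k\omega_k\big(y_k-x_k^\top G_k^{(S)}(\xi_k+c_k^{(S)})\big)}{\sum_k\omega_kw_k}.$$

Computed by fitting the model and then plugging it in, $\hat\tau_S$ takes $S$ rounds. A second pass halves this number.

**Backward pass (balancing weights):** Set $u_k^{(S)}=\omega_kG_k^{(S)}x_k/\sqrt d$ and $b_k^{(S)}=0$, and let
$$b_k^{(s)}=\sum_{l\ne k}u_l^{(s+1)}\quad(0\le s<S),\qquad u_k^{(s)}=M_k^{(s)}b_k^{(s)}\quad(1\le s<S).$$

The two passes run simultaneously and meet in the middle. Appendix A.3 shows that they compute $\hat\tau_S$ at depth $S$, with $O(d)$ numbers per message.

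### 3.2 Comparison with All Protocols

Let $\Sigma_k=I$. Starting from $\eta_k^{(0)}=0$, define $\eta_k^{(s)}$ as the root in $(0,1)$ of

$$\frac{\eta}{1-\eta}=\lambda+\gamma_k\eta+\sum_{l\ne k}\gamma_l\eta_l^{(s-1)}. \tag{4}$$

The efficiency of meta-analysis is $\eta_k^{(1)}$.

**Theorem 1 (Price in bits, proof in Appendices A.2 and A.7).** *The minimax variance of one-shot protocols of rates $R_k$ converges to $V(\eta_1,\dots,\eta_K)$, where $\eta_k\in[\eta_k^{(1)},1)$ solves*

$$\Psi_k(\eta_k)-\Psi_k(\eta_k^{(1)})=2R_k\ln2,\qquad \Psi_k(\eta)=\ln\frac{\eta}{1-\eta}+\gamma_k(\eta-\ln\eta).$$

*It is attained by $\hat\tau_{\rm CB}$. The lower bound holds even if the server is told $\beta$.*

The left side of (2) is the information, per covariate, that a Gaussian observation of $\beta$ would add to the study's data by raising its prior precision from $\lambda$ to $t$. This is the rate expression of Wyner and Ziv (1976) for sending that observation to the study. Bits sent *to* the server thus buy the same precision without any feedback.

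**Theorem 2 (Price in rounds, proof in Appendices A.3–A.7).** *For every fixed $S\ge1$, the minimax variance of protocols of depth $S$ converges to*
$$V_S=V(\eta_1^{(S)},\dots,\eta_K^{(S)}),$$
*and it is attained by $\hat\tau_S$. The sequence $V_S$ decreases strictly to the limiting minimax variance $V_{\rm pool}$ of the pooled data. For pooled data, the common efficiency solves $\eta/(1-\eta)=\lambda+\gamma\eta$.*

**Corollary 1 (Proof in Appendix A.7).** *For a fixed set of studies:*

1. *Meta-analysis is asymptotically minimax among protocols with $o(d)$ bits per study, whatever their number of rounds.*
2. *Attaining $V_{\rm pool}$ in a fixed number of rounds requires messages of $\Omega(d^2)$ bits.*
3. *If $\gamma_k\le1$ for all $k$ and $\gamma>1$, then $V_S\to\infty$ as $\lambda\downarrow0$ for every $S$, while $V_{\rm pool}$ stays bounded.*

Part 2 shows that the quadratic cost of the inverse-variance one-shot estimator of Khellaf et al. cannot be avoided. Part 3 concerns studies that are too small for local least squares. For them, a variance bounded uniformly in $\beta$ requires quadratic messages or an unbounded number of rounds.

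## 4 HETEROGENEOUS SCENARIOS

### 4.1 Shifts in Covariance

The two theorems are special cases of the following result.

**Theorem 3 (Proof in Appendices A.2–A.6).** *Under Conditions 1 and 2:*

*(a) The minimax variance of one-shot protocols converges to $V\big((\eta_k(t_k(R_k)))_k\big)$. It is attained by $\hat\tau_{\rm CB}$.*

*(b) The minimax variance at depth $S$ converges to $V_S=V\big((\eta_k(t_k^{(S)}))_k\big)$. It is attained by $\hat\tau_S$, and $V_S$ decreases strictly to $V_{\rm pool}$.*

In both settings, the best protocol behaves like a meta-analysis in which study $k$ has borrowed precision $t_k-\lambda$ about $\beta$. Equation (2) gives the precision bought by bits, and (3) gives the precision bought by rounds. The risk averages over the orientations $O_k$, so the lower bounds also hold for the worst orientations.

### 4.2 Study-Effects and Treatment Allocation

Our estimators are invariant to $h_k$ and $\mu_k$. Unequal allocations enter only through the factors $p_k(1-p_k)$.

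Even at full efficiency, the bound is $\sigma^2/\sum_k\rho_kp_k(1-p_k)$. Unless the $p_k$ are equal, this exceeds the value $\sigma^2/(p(1-p))$, with $p=\sum_k\rho_kp_k$, that Khellaf et al. state for their adjusted estimator. Under unrestricted study-effects, only within-study contrasts are informative.

## 5 NUMERICAL ILLUSTRATION

The tables evaluate the optimal efficiencies of Theorems 1 and 2 as $\lambda\downarrow0$. They are values of the formulas, not simulations.

| Bits per covariate | 0 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Many studies, $n_k=2d$ | 0.500 | 0.729 | 0.852 | 0.959 |

| Depth $S$ | 1 | 2 | 3 | 4 | Pooled |
|---|---|---|---|---|---|
| $K=5$, $n_k=2d$ | 0.500 | 0.851 | 0.896 | 0.900 | 0.900 |
| $K=2$, $n_k=1.1d$ | 0.091 | 0.302 | 0.454 | 0.516 | 0.545 |

When $n_k=2d$, one round recovers most of the loss. More rounds are needed when $n_k$ is close to $d$.

## 6 CONCLUSION

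Federated ATE estimation has three regimes. With $o(d)$ bits, meta-analysis is optimal. With more bits but fewer than order $d^2$, the attainable precision is limited by (2) for one-shot protocols and by (3) for interactive ones. With order $d^2$ numbers, the pooled analysis can be reproduced.

Our formulas assume Gaussian data, a constant treatment effect and known covariance spectra. The lower bounds extend to any larger model, but we do not claim that they remain attainable there. The two-sided estimator runs in polynomial time, whereas the codebook search is exponential. The exact variance of interactive protocols with $\Theta(d)$ bits in total remains open.

# Supplementary Materials

## A PROOFS

### A.1 Preliminaries

We rescale so that $\sigma=1$ and $r^2=1/\lambda$. A sequence of random variables is *tame* if each of its moments is bounded in $d$. For tame sequences, convergence in probability implies convergence in every $L^p$.

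**Random matrix facts.** The norms $\|H_k\|$ and $|x_k|/\sqrt d$ are tame, and are below a constant with probability tending to one. The spectral distribution of $H_k$ converges to a compactly supported law $\nu_k$ that is not a point mass (Silverstein, 1995). By Ledoit and Péché (2011) and concentration of Gaussian quadratic forms, for $t>0$,

$$d^{-1}x_k^\top(H_k+t)^{-1}x_k\to D_k(t):=1/\eta_k(t)-1\quad\text{in probability}. \tag{5}$$

These functions are convex in $t$, so their derivatives converge as well. Thus $|(H_k+t)^{-1}x_k|^2/d$ has a constant limit.

**Transport inequalities.** We use $W_2^2(P,Q)\le(C/d)\,\mathrm{KL}(P\|Q)$, with $C$ universal, in two cases. The first is $Q=\mathcal N(0,I/d)$ (Talagrand, 1996). The second is Haar measure on $SO(d)$ with the Frobenius distance, where it follows from the logarithmic Sobolev inequality (Meckes, 2019, Chapter 5; Otto and Villani, 2000).

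**The recursion.** Let $\bar\theta_k$ be the mean of $\nu_k$. The function $\eta_k$ is strictly increasing. We have $0<e_k\le\bar\theta_k$ by Jensen's inequality, and $e_k'>0$ by Cauchy–Schwarz. Hence $t_k^{(s)}$ increases strictly to a fixed point $t_k^{(\infty)}$ of (3), and $V_S$ decreases strictly to a limit $V_\infty$.

Since $tg_k(t)$ increases, $e_k(t)/t$ decreases. Multiplying $\lambda$ by $c\ge1$ therefore multiplies each $t_k^{(s)}$ by a factor in $[1,c]$. It follows that all the variances in Theorem 3, and also $V_\infty$, are continuous in $\lambda$.

**Rounding.** Each real number sent by our protocols is tame after division by a power of $d$. The estimators and messages are polynomials of bounded degree in the numbers received, with coefficients of the same kind. Clipping at $d^C$ and rounding to precision $d^{-C}$, for large $C$, costs $O(\log d)$ bits per number and changes the estimator by $o(n^{-1/2})$ in $L^2$. The same applies to the vectors announced in A.4 and A.5. We omit rounding from the notation.

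**Reduction for the lower bounds.** Set $\mu_k=0$ and $h_k=-\tau n_k^{(1)}/n_k$. After an orthogonal change of basis in $\mathbb R^{n_k}$, study $k$ holds $\Sigma_k$, the pair $(x_k,y_k)$, and $n_k-1$ regression observations that do not involve $\tau$. In the lower bounds we form $H_k,\xi_k,\zeta_k$ from these observations. No limit changes.

Give $\tau$ a smooth prior density that vanishes at the endpoints and has finite Fisher information $I_0$. Clip estimators to the range of $\tau$. If $\beta\sim\mathcal N(0,I/(\lambda'd))$ with $\lambda'>\lambda$, then $\mathbb P(|\beta|>r)\le e^{-cd}=o(1/n)$. By continuity in $\lambda$, it is enough to bound the Bayes risk under $\beta\sim\mathcal N(0,I/(\lambda d))$ for every $\lambda>0$.

### A.2 One-shot protocols: proof of Theorem 3(a)

For $A\succeq0$ and $a>0$, write $|x|_A^2=x^\top Ax$ and $A_a=A(I+aA)^{-1}$.

**Lemma 1 (Distance to a random line).** *Let $Ax\ne0$, $z\sim\mathcal N(0,I_d)$ and $\Delta=\min_c|x-cz|_A^2$. Then*

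$$\mathbb P(\Delta\le D)\le\Big(\frac{|x|_A^2}{|x|_{A_a}^2-D}\Big)^{1/2}\det(I+aA)^{-1/2}\quad\text{for }0\le D<|x|_{A_a}^2, \tag{6}$$

$$\mathbb P(\Delta\le|x|_{A_a}^2)\ge\frac{\det(I+aA)^{-1/2}}{2+2\sqrt d}. \tag{7}$$

*Proof.* For $D\le|x|_{A_a}^2$, put $Q=aA-aAxx^\top A/(|x|_A^2-D)$. Since $\Delta=|x|_A^2-(z^\top Ax)^2/|z|_A^2$, the event $\Delta\le D$ is the event $z^\top Qz\le0$. The matrix $Q$ has at most one negative eigenvalue. The determinant lemma and the identity $aA^2(I+aA)^{-1}=A-A_a$ give

$$\det(I+Q)=\det(I+aA)\,\frac{|x|_{A_a}^2-D}{|x|_A^2-D}.$$

In case (6) we thus have $I+Q\succ0$, and the probability is at most $\mathbb Ee^{-z^\top Qz/2}=\det(I+Q)^{-1/2}$.

In case (7), $Q$ has eigenvalues $-1$ and $\alpha_2,\dots,\alpha_d\ge0$. As $Q\preceq aA$, we have $\prod_i(1+\alpha_i)\le\det(I+aA)$. Let $Z=\sum_{i\ge2}\alpha_iz_i^2$ in the eigenbasis. The Gaussian tail bound gives
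$$\mathbb P(z_1^2\ge Z)\ge\tfrac12\,\mathbb E\big[e^{-Z/2}/(1+\sqrt Z)\big].$$
Tilting by $e^{-Z/2}$ produces the factor $\prod_i(1+\alpha_i)^{-1/2}$. Under the tilted law, $Z$ has mean $\sum_i\alpha_i/(1+\alpha_i)\le d$. Jensen's inequality gives (7). ∎

We now drop the index $k$ and take $A=(H+\lambda)^{-1}/d$ and $a=d(t-\lambda)$. Then $A_a=(H+t)^{-1}/d$, so $|x|_{A_a}^2\to D(t)$. Also, $(2d)^{-1}\log_2\det(I+aA)$ converges to the left side of (2).

**Upper bound.** Let $R>0$ and $\lambda<t<t(R)$. By (7), with probability tending to one some codeword achieves $|x-q|_A^2\le|x|_{A_a}^2$. The variable $|x-q|_A^2\le|x|_A^2$ is tame. Letting $t\uparrow t(R)$ gives $\limsup\mathbb E|x-q|_A^2\le D(t(R))$. For $R=0$ this is (5).

By (1),
$$\tilde y-q^\top\beta-w\tau=\varepsilon+(x-q)^\top(H+\lambda)^{-1}(\lambda\beta-\zeta).$$
The vector $(H+\lambda)^{-1}(x-q)$ is rotation invariant, and $\lambda^2|\beta|^2\le\lambda$. The error is therefore centered, with variance at most $1+\mathbb E|x-q|_A^2\le1/\eta(t(R))+o(1)$. Errors are independent across studies. This gives the claimed variance if $\bar\beta=\beta$.

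If all rates are zero, $\bar\beta$ is not needed. Otherwise, set aside $\lceil\sqrt L\rceil$ studies of a design with $R>0$. Each sends $|\xi|$ and the signs of $\xi^\top z_i$ for its own $\lfloor Rd\rfloor$ public Gaussian vectors $z_i$. The average of $\sqrt{\pi/2}\,|\xi|\operatorname{sign}(\xi^\top z_i)z_i$ has bounded second moment. Its mean is $\mathbb E\xi=(n_k-2)d^{-2}\operatorname{tr}(\Lambda_k)\beta$. Rescaling and averaging over these studies gives $\mathbb E|\bar\beta-\beta|^2=O(L^{-1/2})$.

The remaining vectors $q$ are independent of each other and of $\bar\beta$. They are rotation invariant, and $\mathbb E|q|^2=O(d)$ because $|q|_A\le|x|_A$. The terms $q^\top(\bar\beta-\beta)$ are thus uncorrelated with variance $o(1)$, and do not affect the limit.

**Lower bound.** Reveal $\beta$ and all random seeds to the server. Given these and $\tau$, the messages are independent. Let $j^*$ be the message of one study, and put $\varphi_j(\beta)=\mathbb E[\varepsilon\mid j^*=j,\beta]$ at a fixed $\tau$. The average Fisher information of this message about $\tau$ is $w^2\mathbb E\varphi_{j^*}(\beta)^2$.

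By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least the inverse of $I_0$ plus the sum of these informations, averaged over $\tau$ and the seeds. The following lemma therefore completes the proof.

**Lemma 2.** *Uniformly over $\tau$ and over messages with at most $2^{Rd+B_0}$ values, $\mathbb E\varphi_{j^*}(\beta)^2\le\eta(t(R))+o(1)$.*

*Proof.* **Step 1. Linearization:** Given the study's data $\mathcal D$, the vector $\beta$ is Gaussian with covariance $A_+=(A^{-1}+xx^\top)^{-1}$. Choose $C$ so that the event $\mathcal E=\{\|H+xx^\top/d\|\le C\}$ has probability tending to one. On $\mathcal E$,
$$2\delta I\preceq A_+\preceq I/(\lambda d),\qquad \delta=1/(2d(C+\lambda)).$$
On this event write $\beta=\beta'+\sqrt\delta z$, where $z$ is an independent standard Gaussian vector and $\beta'$ is conditionally Gaussian with covariance $A_+-\delta I$. Define
$$\psi_j(b)=\delta^{-1/2}\,\mathbb E_z[z\,\varphi_j(b+\sqrt\delta z)],\qquad q=\mathbb E[\psi_{j^*}(\beta')\mid\mathcal D],$$
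setting $\psi_j(b)=0$ where the integral does not exist.

Gaussian regression of $z$ on $\beta$ gives $\operatorname{Cov}(\beta,\varphi_{j^*}(\beta)\mid\mathcal D)=A_+q$. Now $\varepsilon+x^\top\beta$ is a function of $\mathcal D$. Projecting onto linear functions of $\beta$, conditionally on $\mathcal D$, we obtain

$$1-\mathbb E\varphi_{j^*}^2=\mathbb E(\varepsilon-\varphi_{j^*})^2\ge\mathbb E\big[|x+q|_{A_+}^2;\mathcal E\big]. \tag{8}$$

**Step 2. Sampling:** The vector $q$ depends on all of $\mathcal D$. We approximate it by a function of the message and a bounded number of vectors. Fix $J$. On $\mathcal E$, draw conditionally independent copies $B=(\beta_1',\dots,\beta_J')$ of $\beta'$. Off $\mathcal E$, set $B=0$. Put $\hat q_j=J^{-1}\sum_i\psi_j(\beta_i')$.

Bessel's inequality gives $\delta|\psi_j(b)|^2\le\mathbb E_z\varphi_j(b+\sqrt\delta z)^2$. Since $\mathbb E\varphi_{j^*}^2\le1$,

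$$\mathbb E\big[|\hat q_{j^*}-q|_{A_+}^2;\mathcal E\big]\le\frac{2(C+\lambda)}{\lambda J}. \tag{9}$$

Let $\Delta_j$ be the squared $A$-distance from $x$ to the span of $B$ and $\hat q_j$. By the Sherman–Morrison formula,

$$|x+\hat q_j|_{A_+}^2=\min_c\big\{c^2+|(1-c)x+\hat q_j|_A^2\big\}\ge\frac{\Delta_j}{1+\Delta_j}. \tag{10}$$

**Step 3. The samples do not help to approximate $x$:** Fix $t>t(R)$. Define $A^B\succeq0$ by $|v|_{A^B}^2=\min_\alpha|v-B\alpha|_A^2$. The matrix $A-A^B$ is positive semidefinite of rank at most $J$. By interlacing,
$$\det(I+aA^B)\ge(\lambda/t)^J\det(I+aA).$$
We have $|x|_{A_a}^2=\min_v\{|v|^2/a+|x-v|_A^2\}$. Exchanging the two minimizations gives
$$|x|_{(A^B)_a}^2=|x|_{A_a}^2-d^{-1}f^\top\big(B^\top(H+t)^{-1}B\big)^{-1}f,\qquad f=B^\top(H+t)^{-1}x.$$

Each coordinate of $f$ has second moment at most $\mathbb E(\beta^\top(H+t)^{-1}x)^2$. This is $O(1)$, because $\beta$ is independent of $(x,H)$. On $\mathcal E$, each column of $B$ contains an independent $\mathcal N(0,\delta I)$ component. Its distance to the span of the other columns is therefore bounded below with probability tending to one, and so is the least singular value of $B$. Hence $|x|_{(A^B)_a}^2\to D(t)$ in probability.

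**Step 4. Union bound:** Fix $0<D<D(t)$. For small $\epsilon>0$, the following event $\mathcal E'\subset\mathcal E$ has probability tending to one:
$$|x|_{(A^B)_a}^2\ge D+\epsilon,\qquad \det(I+aA^B)^{1/2}\ge2^{(R+\epsilon)d}.$$

The law of $(x,H,B)$ and the event $\mathcal E'$ are invariant under simultaneous rotations. Given $B$, we may therefore apply to $(x,H)$ a uniform rotation that fixes $B$. Each $\hat q_j$ is a function of $B$ alone, so this amounts to rotating $\hat q_j$. The span of $B$ and the rotated $\hat q_j$ either equals the span of $B$, or has the law of the span of $B$ and an independent Gaussian vector. Applying (6) to $A^B$ gives
$$\mathbb P\big(\mathcal E',\ \min_j\Delta_j\le D\big)\le2^{Rd+B_0}\cdot O\big(2^{-(R+\epsilon)d}\big)\to0.$$

Combine this with (8)–(10) and the triangle inequality in $L^2$. Then let $J\to\infty$, $D\uparrow D(t)$ and $t\downarrow t(R)$. We obtain $1-\mathbb E\varphi_{j^*}^2\ge1-\eta(t(R))-o(1)$. None of the bounds depends on the message function or on $\tau$. ∎

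### A.3 Algebra of the two-sided estimator

The definitions of the two passes give, for $1\le s<S$,
$$\sum_ku_k^{(s+1)\top}c_k^{(s+1)}=\sum_kb_k^{(s)\top}m_k^{(s)}=\sum_k(u_k^{(s)}+b_k^{(s)})^\top\xi_k+\sum_ku_k^{(s)\top}c_k^{(s)}.$$
Hence, for every $1\le j\le S$,

$$\sum_ku_k^{(S)\top}(\xi_k+c_k^{(S)})=\sum_{s=j}^S\sum_k(u_k^{(s)}+b_k^{(s)})^\top\xi_k+\sum_ku_k^{(j)\top}c_k^{(j)}. \tag{11}$$

The left side, multiplied by $\sqrt d$, is the total adjustment in Definition 3.

**Implementation.** In round $i\le T$, put $s=S+1-i$. Study $k$ sends $m_k^{(i)}$, $u_k^{(s)}$ and the scalar $(u_k^{(s)}+b_k^{(s)})^\top\xi_k$. It includes $y_k$ in its first message. If $S=2T$, the server can then evaluate (11) with $j=T+1$. If $S=2T+1$, each study can compute its terms of index $T+1$, and sends them as one final scalar.

**Error.** Let $v=\sum_{k,s}u_k^{(s)}$ and $v_k=v-b_k^{(0)}$. With $j=1$, (11) equals $\sum_kv_k^\top\xi_k$. Write $e_k^{(s)}=e_k(t_k^{(s)})$. From $H(H+t)^{-1}=I-t(H+t)^{-1}$ we get

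$$H_kv_k=\frac{\omega_kx_k}{\sqrt d}-\sum_{s=1}^St_k^{(s)}u_k^{(s)}+\sum_{s=1}^{S-1}e_k^{(s)}b_k^{(s)}. \tag{12}$$

Summing over $k$ and using (3),

$$\sum_kH_kv_k=\sum_k\frac{\omega_kx_k}{\sqrt d}-\lambda v. \tag{13}$$

Together with (1), this gives

$$\Big(\sum_k\omega_kw_k\Big)(\hat\tau_S-\tau)=N:=\sum_k\omega_k\varepsilon_k-\sqrt d\sum_kv_k^\top\zeta_k+\sqrt d\,\lambda v^\top\beta. \tag{14}$$

### A.4 What subquadratic messages cannot anticipate

The *input* of study $k$ consists of its covariance, covariates and noise. Inputs are independent across studies. A *record* is a variable built in rounds, in each of which every study appends a function of its input and the current record. All records below have $o(d^2)$ bits. Their level sets are product sets, so the inputs remain independent given a record.

A *centered matrix of study $k$* is a matrix $M=f(H_k)$, with $f$ bounded and continuous on $[0,\infty)$ and $\int f\,d\nu_k=0$. Its *size* is $\kappa=(\int f^2d\nu_k)^{1/2}$. Every $M_k^{(s)}$ is centered.

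**Lemma 3 (Decoupling).** *Let $M$ be centered of size $\kappa$, and let $F$ be a record. On an extended probability space there is a matrix $\tilde M=O\Theta O^\top$, independent of $F$, with $\mathbb E\|M-\tilde M\|_{\rm Fr}^2=o(d)$. Here $O$ is Haar, and $\Theta$ is deterministic, diagonal, bounded and traceless, with $\operatorname{tr}\Theta^2/d\to\kappa^2$.*

*Proof.* By invariance, $M=O'\Theta'O'^\top$ with $O'$ Haar on $SO(d)$ and $\Theta'$ the ordered eigenvalues. Convergence of the spectrum provides a $\Theta$ as stated with $\mathbb E\|\Theta'-\Theta\|_{\rm Fr}^2=o(d)$.

The expected relative entropy of the law of $O'$ given $F$, with respect to Haar measure, is at most the entropy of $F$, which is $o(d^2)$. The transport inequality couples $O'$, conditionally on $F$, with a Haar matrix $O$ such that $\mathbb E\|O-O'\|_{\rm Fr}^2=o(d)$. ∎

Call a vector $u$ of tame norm *fresh of size $a$ given $F$* if it can be coupled with $z\sim\mathcal N(0,I/d)$, independent of $F$, so that $\mathbb E|u-az|^2\to0$. We generate $z$ from $(u,F)$ and independent randomness. A fresh vector has three properties.

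- **(P1)** $|u|\to a$, and $u^\top u'\to0$ for every $F$-measurable $u'$ of tame norm.
- **(P2)** If $u$ is a function of $F$ and one input, it stays fresh when the other studies append messages. This follows from conditional independence.
- **(P3)** The vector $u$ stays fresh when any $o(d)$ bits are appended. Indeed, the conditional law of $z$ then has expected relative entropy $o(d)$, and the Gaussian transport inequality applies.

**Lemma 4 (Propagation).** *Let $u$ be a function of a record $F$ and the input of study $l$, fresh of size $a$ given $F$. Let $F^+$ extend $F$ by one round in which $l$ announces $u$. If $M$ is a centered matrix of size $\kappa$ of a study $k\ne l$, then $Mu$ is fresh of size $\kappa a$ given $F^+$.*

*Proof.* Let $F^*$ consist of $F$ and the new message of study $k$ only. Apply Lemma 3 to $F^*$, generating $\tilde M$ from $F^*$, the input of $k$ and independent randomness. Given $F^*$, the matrix $\tilde M$ is independent of the other inputs. It is therefore independent of $F^+$.

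The Gaussian vector $z$ coupled with $u$ is independent of $F$, and is conditionally independent of $(M,\tilde M)$ given $F$. Hence
$$\mathbb E|(M-\tilde M)z|^2=\mathbb E\|M-\tilde M\|_{\rm Fr}^2/d\to0 .$$
Both matrices are bounded, so $\mathbb E|Mu-\tilde Mu|^2\to0$.

Given $F^+$, the vector $u$ is fixed, and the law of $\tilde Mu$ is invariant under rotations that fix $u$. Concentration of quadratic forms on the sphere gives $u^\top\tilde Mu\to0$ and $|\tilde Mu|\to\kappa a$. Thus $\tilde Mu$ is fresh of size $\kappa a$. ∎

**Upper bound in Theorem 3(b).** Each $u_k^{(S)}$ is rotation invariant with convergent norm, hence fresh given the empty record. Announce the backward vectors level by level, including the $x_k/\sqrt d$ in the first round. By Lemma 4, each $u_l^{(s)}$ is a finite sum of vectors that are fresh given the earlier rounds. By (P1) and (P2), distinct vectors $u_l^{(s)}$ are asymptotically orthogonal. Likewise, $u_l^{(s)\top}x_k/\sqrt d\to0$ unless $(l,s)=(k,S)$.

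Write $D_k=D_k(t_k^{(S)})$. From (5) and (12),

$$v^\top x_k/\sqrt d-\omega_kD_k\to0,\qquad b_k^{(0)\top}H_kv_k\to0. \tag{15}$$

Then (13) gives $\sum_kv_k^\top H_kv_k+\lambda|v|^2=\sum_k\omega_k^2D_k+o(1)$ in $L^1$. Since $v$ is rotation invariant and $\lambda^2|\beta|^2\le\lambda$,

$$\mathbb EN^2\le\sum_k\omega_k^2+\mathbb E\Big[\sum_kv_k^\top H_kv_k+\lambda|v|^2\Big]\to\mathcal I:=\sum_k\gamma_kp_k(1-p_k)\eta_k(t_k^{(S)}). \tag{16}$$

The same bound holds under the Gaussian prior. Finally, $\sum_k\omega_kw_k/\sqrt d\to\mathcal I$, so (14) gives $n\mathbb E(\hat\tau_S-\tau)^2\le\gamma/\mathcal I+o(1)=V_S+o(1)$.

### A.5 Chains that no protocol can predict

A *chain of length $S$* is a variable
$$\Xi=\sqrt d\;u_0^\top M_1\cdots M_{S-1}u_0',$$
where $u_0=u_{k_0}^{(S)}$, $u_0'=\zeta_{k_S}$, each $M_j$ is a centered matrix of study $k_j$, and $k_j\ne k_{j+1}$ for $0\le j<S$.

**Proposition 1.** *Uniformly over deterministic protocols of depth $S$ on the inputs, with transcript $\Pi$, we have $\mathbb E\big(\mathbb E[\Xi\mid\Pi]\big)^2\to0$.*

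Because of the factor $\sqrt d$, the couplings of A.4 are too coarse to approximate $\Xi$ itself. We show instead that conditioning on $\Pi$ leaves its whole variance intact.

**Lemma 5.** *Let $U,U'$ be conditionally independent given $F$, in a Euclidean space of dimension $m$. Suppose that each is within $o(1)$ in $L^2$ of a centered vector independent of $F$. Suppose that the covariances of these two vectors are within $o(1)$ in trace norm of $\alpha I/m$ and $\alpha'I/m$, for constants $\alpha,\alpha'$. Then*
$$m\,\mathbb E\operatorname{Var}(\langle U,U'\rangle\mid F,U')\ge\alpha\alpha'-o(1).$$

*Proof.* The expected variance is $\mathbb E\operatorname{tr}(PP')$, where $P=\operatorname{Cov}(U\mid F)$ and $P'=\mathbb E[U'U'^\top\mid F]$. The inequality $\|UU^\top-\tilde U\tilde U^\top\|_1\le|U-\tilde U|(|U|+|\tilde U|)$ and the hypotheses show that $\mathbb E\|P-\alpha I/m\|_1\to0$, and similarly for $P'$.

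Capping the eigenvalues of $P$ at $\alpha/m$ and those of $P'$ at $\alpha'/m$ can only decrease $\operatorname{tr}(PP')$. Write the capped matrices as $\alpha I/m-Q$ and $\alpha'I/m-Q'$, with $Q,Q'\succeq0$. Then
$$m\operatorname{tr}(PP')\ge\alpha\alpha'-\alpha'\operatorname{tr}Q-\alpha\operatorname{tr}Q' ,$$
and both traces tend to zero in expectation. ∎

*Proof of Proposition 1.* It suffices to treat an arbitrary sequence of protocols. Let $a_0$ be the size of $u_0$ and $\kappa_j$ the size of $M_j$. Put $\Gamma=a_0^2\,\bar\theta_{k_S}\prod_j\kappa_j^2$.

**Step 1. Total variance:** Let $\bar u=M_{S-1}\cdots M_1u_0$. Conditioning on the covariates gives $\mathbb E\Xi^2=\mathbb E\bar u^\top H_{k_S}\bar u$. Announce the successive products, one per round. By Lemma 4, $\bar u$ is fresh of size $a_0\prod_j\kappa_j$. Apply the lemma once more, to the centered matrix $\min(H_{k_S},C)-\bar\theta_{k_S}I$ with $C$ large. By (P1), $\bar u^\top(H_{k_S}-\bar\theta_{k_S}I)\bar u\to0$. Hence $\mathbb E\Xi^2\to\Gamma$.

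It remains to show that $\mathbb E\operatorname{Var}(\Xi\mid\Pi)\ge\Gamma-o(1)$.

**Step 2. Advancing from both ends:** Put $u_j=M_ju_{j-1}$ and $u_j'=M_{S-j}u_{j-1}'$. Let $F_0$ be empty. Let $F_j$ extend $F_{j-1}$ by the protocol's messages in round $j$ and by $u_{j-1},u_{j-1}'$. By Lemma 4, $u_j$ is fresh given $F_j$.

Moreover, $u_j'$ is fresh given $(F_j,u_j)$. For $j=0$, the pair $(u_0,u_0')$ is jointly rotation invariant, with $u_0^\top u_0'\to0$ and $|u_0'|^2\to\bar\theta_{k_S}$. For $j\ge1$, the record $(F_j,u_j)$ extends $(F_{j-1},u_{j-1})$ by a single round in which $u_{j-1}'$ is announced, so Lemma 4 applies.

**Step 3. The case $S=2T+1$:** Here $\Xi=\sqrt d\,u_T^\top u_T'$. Let $F$ consist of $F_T$ and the final short messages. By (P3), both vectors are fresh given $F$. They are conditionally independent, since $k_T\ne k_{T+1}$. The product of their squared sizes is $\Gamma$. Lemma 5 with $m=d$ gives $\mathbb E\operatorname{Var}(\Xi\mid F)\ge\Gamma-o(1)$. Since $F$ determines $\Pi$, the claim follows.

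**Step 4. The case $S=2T$:** Write $u=u_{T-1}$ and $u'=u_{T-1}'$, with sizes $a$ and $a'$. In the space of symmetric matrices, of dimension $m=d(d+1)/2$,
$$\Xi=d\,\langle U,U'\rangle,\qquad U=M_T/\sqrt d,\qquad U'=(uu'^\top+u'u^\top)/2.$$
Let $F$ consist of $F_{T-1}$ and the last message of study $k_T$. That study holds neither $u$ nor $u'$, so $U$ and $U'$ are conditionally independent given $F$.

By Lemma 3, $U$ is close to $\tilde M/\sqrt d$. By rotation invariance, this matrix is centered and has isotropic covariance on the hyperplane of traceless matrices. We may thus take $\alpha=\kappa_T^2$.

By Step 2, $U'$ is close to $aa'(zz'^\top+z'z^\top)/2$, where $z,z'\sim\mathcal N(0,I/d)$ and $F$ are mutually independent. This matrix has covariance $a^2a'^2I/d^2$, so we may take $\alpha'=a^2a'^2/2$.

Lemma 5 gives
$$\mathbb E\operatorname{Var}(\Xi\mid F,U')\ge\kappa_T^2a^2a'^2-o(1)=\Gamma-o(1).$$
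Conditioning further on all inputs other than that of $k_T$ does not change this variance. Those inputs and $F$ determine $\Pi$, which proves the claim. ∎

### A.6 Lower bounds in Theorem 3(b)

**Protocols of depth $S$.** We use a van Trees argument in a direction that depends on the covariates. Let $\mathcal S$ be the derivative of the joint log-density of parameters and data in the direction $(1,-v)/\sqrt d$ of $(\tau,\beta)$. Since $v$ depends only on the covariates, integration by parts in $(\tau,\beta)$ gives, for every bounded estimator,

$$\mathbb E[(\hat\tau-\tau)\mathcal S]=1/\sqrt d. \tag{17}$$

The prior on $\tau$ contributes a term of $L^2$ norm $\sqrt{I_0/d}$ to $\mathcal S$. Up to this term,
$$\mathcal S=\sum_k\frac{w_k-v^\top x_k}{\sqrt d}\,\varepsilon_k-\sqrt d\sum_kv^\top\zeta_k+\sqrt d\,\lambda v^\top\beta .$$
We have $w_k/\sqrt d=\omega_k(1+D_k)$ and $v=v_k+b_k^{(0)}$. By (15), with an error that vanishes in $L^2$,

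$$\mathcal S=N-\Xi_*+o(1),\qquad \Xi_*=\sqrt d\sum_kb_k^{(0)\top}\zeta_k. \tag{18}$$

Expanding the backward pass shows that $\Xi_*$ is a finite sum of chains of length $S$. Given $\tau$, $\beta$ and the random seeds, any protocol is a deterministic protocol on the inputs, whose law is unchanged. By Proposition 1,
$$\mathbb E[\Xi_*\mid\Pi,\tau,\beta,\text{seeds}]\to0\quad\text{in }L^2 .$$
The error $\hat\tau-\tau$ is a function of the conditioning variables. Thus (16)–(18) and Cauchy–Schwarz give
$$1/\sqrt d\le\|\hat\tau-\tau\|_2\big(\sqrt{\mathcal I}+o(1)\big).$$
Equivalently, $n\mathbb E(\hat\tau-\tau)^2\ge V_S-o(1)$.

**Pooled data.** The estimators $\hat\tau_S$ show that the pooled minimax variance is asymptotically at most $V_\infty$. For the converse, run $S$ backward steps with every $t_k^{(s)}$ replaced by $t_k^{(\infty)}$. Define $N$ by the right side of (14).

Equations (12), (15), (17) and (18) remain valid. The right side of (13) acquires the term $-\sum_ke_k(t_k^{(\infty)})b_k^{(0)}$. Since $v^\top b_k^{(0)}=|b_k^{(0)}|^2+o(1)$, this can only lower the limit in (16). Hence $\mathbb EN^2\le\gamma/V_\infty+o(1)$, and $\limsup_d\mathbb E|v|^2$ is bounded uniformly in $S$.

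The numbers $E_j=\mathbb E\sum_k|u_k^{(S-j)}|^2$ no longer depend on $S$. From any subsequence of dimensions, extract a further subsequence along which they all converge. By asymptotic orthogonality and the bound on $\mathbb E|v|^2$, their limits are summable, and so tend to zero as $j\to\infty$. Also $\mathbb E\Xi_*^2\le CE_{S-1}+o(1)$, with $C$ independent of $S$.

For every pooled estimator, (17) and (18) give
$$1/\sqrt d\le\|\hat\tau-\tau\|_2\big(\|N\|_2+\|\Xi_*\|_2+o(1)\big).$$
Letting $d\to\infty$ and then $S\to\infty$ proves $V_{\rm pool}=V_\infty$. ∎

### A.7 Homogeneous setting

**Proof of Theorems 1 and 2.** If $\Sigma_k=I$, the left side of (5) converges to $g_k(t)$. With $\eta=\eta_k(t)$, this means $g_k(t)=(1-\eta)/\eta$. The definition of $\eta_k$ reads $\gamma_k(1-\eta)=1-tg_k(t)$. Therefore
$$t=\frac{\eta}{1-\eta}-\gamma_k\eta,\qquad e_k(t)=\gamma_k\eta .$$
This turns (3) into (4), and letting $s\to\infty$ in (4) gives the pooled equation.

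Equation (2) reads $\int_\lambda^{t}g_k(t')\,dt'=2R\ln2$. Changing variables to $\eta$ gives
$$g_k(t)\,dt=\Big(\frac1{\eta(1-\eta)}-\frac{\gamma_k}{\eta}+\gamma_k\Big)d\eta=\Psi_k'(\eta)\,d\eta .$$
Both theorems now follow from Theorem 3. ∎

**Proof of Corollary 1.** Part 1 is the case $S=1$, since $\hat\tau_1=\hat\tau_{\rm Meta}$.

For part 2, suppose that a $T$-round protocol uses $o(d^2)$ bits along a subsequence. Along it, the limiting variance is at least $V_{2T}>V_{\rm pool}$.

For part 3, if $\gamma_k\le1$ then $t\ge\eta^2/(1-\eta)$, so $\eta_k(t)\to0$ as $t\to0$. By induction, every $\eta_k^{(S)}$ tends to zero with $\lambda$. The pooled efficiency tends to $1-1/\gamma>0$. ∎
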